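\documentclass[a4paper,aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact capacity of the Blume-Emery-Griffiths perceptron at non-negative stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Blume-Emery-Griffiths perceptron is studied for independent ternary patterns of activity $0<a<1$, with a spherical constraint on each of its two coupling vectors and an embedding stability $\kappa\ge0$. Throughout this range, storage is proved to have a sharp threshold, equal to the replica-symmetric capacity computed by Boll\'e, P\'erez Castillo and Shim. The de Almeida-Thouless condition is proved to hold strictly in the same range. The replica symmetry breaking reported numerically for small $a$ and $\kappa$ therefore does not occur.
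\end{abstract}

\maketitle

\section{Introduction.}

The Blume-Emery-Griffiths (BEG) neural network has ternary neurons and two sets of couplings, one acting on the neuron states and one on their squares \cite{DK}. Boll\'e, P\'erez Castillo and Shim \cite{BPS} defined the corresponding perceptron and computed its Gardner capacity \cite{G} in the replica-symmetric (RS) approximation, for any activity $a$ and stability $\kappa$. For uniform patterns and $\kappa=0$ they obtained the value $2.24$. They also derived a de Almeida-Thouless criterion \cite{AT} and evaluated it numerically. They concluded that replica symmetry is broken at $\kappa=0$ for $a\lesssim0.49$, and that the breaking disappears for $\kappa>0.0061$. Later accounts retain this picture \cite{B,BP}.

Two questions remain. Is the RS value the true capacity where it is stable? And what is the capacity in the region reported to be unstable? We know of no rigorous answer to either. For the two-state perceptron with $\kappa\ge0$, Gardner's formula has been proved using convexity \cite{ST,St}. The Gaussian comparison method has since been extended to several matrices and to matrix variables \cite{Ak,MG}. Vilucchio et al.\ \cite{V} proved RS formulas for non-convex losses, with one coupling vector and Gaussian inputs, taking the replicon condition as a hypothesis. Variational formulas for the free energy of non-convex Gaussian perceptrons have also been obtained recently \cite{OA,CM}.

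These results do not decide the BEG problem. Its two spherical constraints fix the ratio of two norms, so it is not convex even for $\kappa\ge0$. The validity of the replicon condition is itself in question. Moreover, the inputs are not Gaussian, and couplings that put part of their norm on a few sites produce non-Gaussian fields.

In this work we prove that the RS formula is the exact capacity, for the ternary patterns themselves, for all $0<a<1$ and $\kappa\ge0$. The main step is an analytic proof that the criterion of \cite{BPS} is always satisfied in this range. The same estimates show that localized couplings bring no gain.

Several tools are borrowed. The strategy of matching Gordon's bound \cite{Go} by an iteration that converges under the replicon condition is that of \cite{V}, and the iteration and its conditioning analysis go back to Bolthausen \cite{Bo}. The correction of approximate perceptron solutions to exact ones appears in \cite{ES}. We use Lindeberg's method as in \cite{Ch}, treating large and small coordinates separately as in \cite{OT,Hop}.

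Section II recalls the model. Section III puts the RS formula in a geometric form and states that it is exact. Section IV treats the stability of the RS solution, and Section V contains final remarks. The proofs are completed in the appendices.

\section{The BEG storage problem.}

Fix $0<a<1$ and $\kappa\ge0$. There are $M=\lfloor\alpha N\rfloor$ patterns. Their inputs $\xi^\mu_j$, $1\le j\le N$, and outputs $\xi_0^\mu$ are all independent. Each takes the values $\pm1$ with probability $a/2$ and the value $0$ with probability $1-a$. Couplings $\mathbf J,\mathbf K\in\R^N$ with $|\mathbf J|^2=|\mathbf K|^2=N$ produce the fields
\begin{equation}
h^\mu=\frac1{\sqrt N}\sum_jJ_j\xi_j^\mu,\qquad
\theta^\mu=\frac1{\sqrt N}\sum_jK_j(\xi_j^\mu)^2 .
\end{equation}
As in \cite{BPS}, pattern $\mu$ is stored if
\begin{equation}\label{store}
\begin{cases}
\xi_0^\mu h^\mu\ge\kappa\ \text{ and }\ |h^\mu|+\theta^\mu\ge\kappa,&\xi_0^\mu=\pm1,\\
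|h^\mu|+\theta^\mu\le-\kappa,&\xi_0^\mu=0 .
\end{cases}
\end{equation}

We rescale by setting $\rho=\sqrt{1-a}$, $k=\kappa/\sqrt a$, $x=\mathbf J/\sqrt N$ and $y=\rho\mathbf K/\sqrt N$, so that $|x|=1$ and $|y|=\rho$. Let
\begin{equation}
A_{\mu j}=\frac{\xi_j^\mu}{\sqrt a},\qquad
B_{\mu j}=\frac{(\xi_j^\mu)^2-a}{\rho\sqrt a},\qquad
w^\mu(x,y,b)=\big((Ax)_\mu,\,(By)_\mu+b\big).
\end{equation}
The pairs $(A_{\mu j},B_{\mu j})$ are independent, bounded and centred, with identity covariance. We have $(h^\mu,\theta^\mu)=\sqrt a\,w^\mu$ when
\begin{equation}\label{bias}
b=\frac{\sqrt a}{\rho}\sum_jy_j .
\end{equation}
Condition (\ref{store}) says that $w^\mu\in\Omega_{\xi_0^\mu}$, where $\Omega_\xi$ is the wedge
\begin{equation}
\Omega_\xi=\{w\in\R^2:\ n_{\xi,1}\cdot w\ge k,\ n_{\xi,2}\cdot w\ge k\}.
\end{equation}
The two normals are $(\xi,0),(\xi,1)$ for $\xi=\pm1$, and $(1,-1),(-1,-1)$ for $\xi=0$.

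We write $t_\pm=\max(\pm t,0)$, and $\phi,\Phi$ for the standard Gaussian density and distribution function.

\section{The replica symmetric capacity}

Let $Z=(Z_1,Z_2)$ be a standard Gaussian vector and $\xi$ an independent output. For $b\in\R$, $0<p<1$ and $q=1-p$, put $X=(Z_1,\rho Z_2+b)$. Let $W=X+V$ be the point of $\Omega_\xi$ that minimizes $V_1^2/p+V_2^2/q$. Define
\begin{equation}\label{RS}
\frac1{\alpha_{RS}(a,\kappa)}=\beta=\max_{0<p<1}\ \min_{b\in\R}\ \frac{\E[V_1^2/p+V_2^2/q]}{1/p+\rho^2/q}.
\end{equation}
This is the formula of \cite{BPS}, whose variational parameters are $\gamma=q/(p\rho^2)$ and $l=b/\rho$. (Here $p$ and $q$ are weights, not the pattern number and overlap of that paper.) The stationarity conditions are
\begin{equation}\label{saddle}
\E V_2=0,\qquad \E V_2^2=\rho^2\,\E V_1^2 .
\end{equation}
Appendix \ref{appA} shows that they have a solution, and that every solution attains (\ref{RS}) with $\E V_1^2=\beta$.

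\begin{theorem}\label{thm1}
Let $0<a<1$ and $\kappa\ge0$. If $0<\alpha<\alpha_{RS}(a,\kappa)$, then with probability tending to one there are couplings with $|\mathbf J|^2=|\mathbf K|^2=N$ that store all $M$ patterns, with strict inequalities in (\ref{store}). If $\alpha>\alpha_{RS}(a,\kappa)$, the probability that some couplings on these spheres store all $M$ patterns is at most $e^{-cN}$ for large $N$, where $c=c(a,\kappa,\alpha)>0$.
\end{theorem}

The two assertions are proved in Appendices \ref{appE} and \ref{appD}, respectively. Both rely on the stability analysis of the next section.

That analysis needs the projection explicitly. Put $\eta=k-Z_1$, $d=b+k$, $Y=\rho Z_2+d$ and
\begin{equation}
\begin{gathered}
S=Y+Z_1,\qquad S'=Y-Z_1=X_2+\eta,\qquad T=qZ_1-pY,\\
\bar S=S-2k=X_2-\eta,\qquad \bar T=T-(q-p)k=-q\eta-pX_2 .
\end{gathered}
\end{equation}
Up to null sets, the cases with $V\ne0$ are
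\begin{equation}\label{table}
\begin{array}{c|l|l|l}
\xi&\text{region}&V&W\\ \hline
1&\mathcal R_1=\{\eta>0,\ X_2>0\}&(\eta,0)&(k,X_2)\\
1&\mathcal R_2=\{X_2<0,\ \bar T<0\}&(\eta,-X_2)&(k,0)\\
1&\mathcal R_3=\{\bar S<0,\ \bar T>0\}&-\bar S\,(p,q)&(k+\bar T,-\bar T)\\
0&\{S>0,\ T>0\}&-S\,(p,q)&(T,-k-T)\\
0&\{pY>q|Z_1|\}&(-Z_1,-Y)&(0,-k)
\end{array}
\end{equation}
and their images under reflection of $\xi$ and of the first coordinate. The projection lands on a vertical edge with probability $\pi_0$, on a slanted edge with probability $\pi_1$, and on a vertex with probability $\pi_2$. All three are positive, and
\begin{equation}
\pi_0=a\,\Phi(k)\,\Phi(b/\rho),\qquad \pi_1=a\,\Pb(\mathcal R_3)+2\rho^2\,\Pb(S>0,T>0).
\end{equation}
Let $f=(V_1/p,V_2/q)$. Write $f=(F_1,F_2)$ for $\xi=1$ and $f_2=-F_0$ for $\xi=0$. Then
\begin{equation}\label{forces}
F_1=\max(\eta_+/p,-\bar S),\qquad F_2=\min\big(\bar S_-,(X_2)_-/q\big),\qquad F_0=\max(0,S,S',Y/q).
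\end{equation}
The first equation in (\ref{saddle}) becomes
\begin{equation}\label{nu}
\nu:=a\,\E F_2=\rho^2\,\E F_0 .
\end{equation}

\section{Stability against replica symmetry breaking}

Put $U_1=V_1$, $U_2=V_2/\rho$ and $\Q_{ij}=\E(\partial U_i/\partial Z_j)^2$. By (\ref{table}),
\begin{equation}
\Q=\begin{pmatrix}\pi_0+p^2\pi_1+\pi_2&p^2\rho^2\pi_1\\ q^2\pi_1/\rho^2&q^2\pi_1+\pi_2\end{pmatrix}.
\end{equation}
Replacing both off-diagonal entries by $pq\pi_1$ gives a positive definite matrix $\Q_s$ similar to $\Q$.

\begin{theorem}\label{thm2}
For $0<a<1$, $\kappa\ge0$ and every solution of (\ref{saddle}), the spectral radius of $\alpha_{RS}\Q$ is strictly less than one.
\end{theorem}

This is precisely the stability criterion of \cite{BPS}. In their notation, let $\Delta$ be the symmetric matrix with diagonal entries $\Delta_q,\Delta_r$ and off-diagonal entry $\Delta_c$, and let $\widehat\Delta=\operatorname{diag}(\Delta_{\hat q},\Delta_{\hat r})$. Their expressions give $\widehat\Delta^{1/2}\Delta\widehat\Delta^{1/2}=\alpha_{RS}\Q_s$ in the Gardner limit. Their two replicon eigenvalues have the signs of the eigenvalues of $\widehat\Delta-\Delta^{-1}$. Theorem \ref{thm2} says that both are negative.

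To prove it, let $\Gamma=\Cov(S,T)=q-p\rho^2=qa+(q-p)\rho^2$ and
\begin{equation}
m_1=\beta-\pi_0-p\pi_1-\pi_2,\qquad m_2=\beta-q\pi_1-\pi_2,\qquad m_3=m_1+p\Gamma\pi_1 .
\end{equation}
Set $\lambda_1=1/p$ and $\lambda_2=\rho^2/q$. Gaussian integration by parts and (\ref{saddle}) give
\begin{equation}\label{ibp}
\E f_iX_i=-\lambda_i(\beta-m_i),\qquad \E f_iV_i=\lambda_i\beta,\qquad \E f_iW_i=\lambda_im_i\qquad(i=1,2).
\end{equation}
Reading $f_iW_i$ from (\ref{table}), we find
\begin{equation}\label{mm}
\lambda_1m_1=ak\,\E F_1-\Xi,\qquad \lambda_2m_2=k\nu+\Xi,\qquad
\Xi=2\rho^2\,\E[S_+T_+]-a\,\E[\bar S_-\bar T_+].
\end{equation}
In particular,
\begin{equation}\label{sum}
\lambda_1m_1+\lambda_2m_2\ge k\nu\ge0 .
\end{equation}
The following lemma, proved in Appendix \ref{appB}, is the central estimate.

\begin{lemma}\label{key}
Let $\epsilon_a=\min(a,1-a/2)$. At every solution of (\ref{saddle}):
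(i) $m_2>0$; (ii) $m_1\ge0$ or $m_3>0$; (iii) $\lambda_1m_1\ge-\epsilon_a/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
Direct expansion gives
\[
\det(\beta-\Q_s)=m_1m_2+pq\pi_1(m_1+m_2)=m_2m_3+p^2q\pi_1(\lambda_1m_1+\lambda_2m_2).
\]
By (i), the first expression is positive if $m_1\ge0$. Otherwise the second is positive, by (i), (ii) and (\ref{sum}). The lower diagonal entry $m_2+pq\pi_1$ of $\beta-\Q_s$ is also positive. Hence $\beta-\Q_s$ is positive definite.
\end{proof}

The numbers $m_1,m_2$ can be read as the Lagrange multipliers of the two spherical constraints. At $\kappa=0$, (\ref{mm}) and (i) give $m_1<0$ for every $a$. One multiplier thus has the sign that a convex problem would exclude, and stability comes from the coupling $pq\pi_1$ between the two fields.

\section{Concluding remarks.}

For independent ternary patterns with $0<a<1$ and $\kappa\ge0$, the capacity of the spherical BEG perceptron is given exactly by (\ref{RS}). In particular, the quantity evaluated numerically as $2.24$ in \cite{BPS} is the true threshold for uniform patterns at $\kappa=0$.

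The RS solution at capacity is strictly stable in the whole range. This contradicts the numerical evaluation of the replicon eigenvalues in \cite{BPS}, but not their analytic form. We have not located the origin of the numerical discrepancy. Our argument has no numerical step.

The proof uses the relation $\rho^2=1-a$, which expresses the equal normalization of $\mathbf J$ and $\mathbf K$. Other normalizations, negative $\kappa$, and the entropy below capacity are not treated here.

\appendix

\section{The saddle point.}\label{appA}

For $\xi=0$ we have $|V_1|=\min(|Z_1|,p(|Z_1|+Y)_+)$. Together with (\ref{forces}), this shows that $V$ extends continuously to $p=0$. For $0\le p<1$, $\E V_2$ is continuous and strictly decreasing in $b$ and changes sign. Its zero $b(p)$ is therefore continuous in $p$. For $p>0$ the numerator of (\ref{RS}) has $b$-derivative $-2\E V_2/q$, so $b(p)$ minimizes it. We show that $\E V_2^2-\rho^2\E V_1^2$ changes sign along $b=b(p)$.

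At $p=0$ we have $\E V_1^2=a\E\eta_+^2$. Denote the value of $\xi$ by a superscript. Since $W^{(1)}_1=\max(k,Z_1)$ and $W_1^{(0)}=Z_1$, the constraints give
\[
V_2^{(1)}-V_2^{(0)}=W_2^{(1)}-W_2^{(0)}\ge2k-\max(k,Z_1)+|Z_1|\ge\eta_+ .
\]
The left side exceeds $\eta_+$ when $X_2$ is large. Hence
$\E V_2^2\ge a\rho^2\,\E(V_2^{(1)}-V_2^{(0)})^2>\rho^2\E V_1^2$.

For $p\to1$, compare with a fixed bias $\tilde b$ and the admissible point $\tilde W_2=\min(\rho Z_2+\tilde b,-k)$, $\tilde W_1=\xi(k-\tilde W_2)$. Minimality gives $\limsup\E V_2^2\le\E(\rho Z_2+\tilde b+k)_+^2$, which vanishes as $\tilde b\to-\infty$. On the other hand $\E V_1^2\ge a/2$. So (\ref{saddle}) has a solution.

Using the bias and the point $W$ of any solution as competitors for other values of $p$ shows that it attains (\ref{RS}), with $\beta=\E V_1^2$. If $k$ is increased to $k'$, the point $W+(k'-k)(\xi,\xi^2-1)$ is a competitor for every $p$. This gives
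\begin{equation}\label{cont}
\sqrt{\beta(k')}\le\sqrt{\beta(k)}+(k'-k)/\rho .
\end{equation}

\section{The stability inequalities}\label{appB}

We prove Lemma \ref{key}. Since $S+S'=2Y$, and $S,S'$ have the same law, (\ref{forces}) and (\ref{nu}) imply
\begin{equation}\label{cases}
\begin{aligned}
q\le\tfrac12:&\quad 2\rho^2\E S_+\le\nu,\quad \bar T\ge T;\\
q>\tfrac12:&\quad 2\rho^2\E S_+\ge\nu,\quad \bar T\le T .
\end{aligned}
\end{equation}
Inserting $m_2-m_1=\pi_0+(p-q)\pi_1$ in (\ref{sum}) gives
\begin{equation}\label{star}
(q+p\rho^2)\lambda_1m_1\ge qk\nu-\rho^2[\pi_0+(p-q)\pi_1].
\end{equation}

We use the Gaussian covariance identity for Lipschitz functions,
\[
\Cov(g(Z),h(Z))=\int_0^1\E[\nabla g(Z)\cdot\nabla h(Z^s)]\,ds,\qquad Z^s=sZ+\sqrt{1-s^2}\,Z',
\]
where $Z'$ is an independent copy of $Z$. We also use that $\Pb(G>0,G'>0)$, for a Gaussian pair with fixed marginals, increases with the covariance. For $\Gamma\ge0$ these facts give
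\begin{equation}\label{cov0}
\Gamma\,\Pb(S>0)\Pb(T>0)\le\Cov(S_+,T_+)\le\Gamma\,\Pb(S>0,T>0).
\end{equation}
Next, $\bar S_-\bar T_+=F_2\bar T_+$. The product $\nabla F_2\cdot\nabla\bar T$ equals $p\rho^2/q$ on $\mathcal R_2$, equals $-\Gamma$ on $\mathcal R_3$, and vanishes elsewhere. Hence
\begin{equation}\label{cov1}
\E[\bar S_-\bar T_+]=\E F_2\,\E\bar T_++\E\Big[\Big(\frac{p\rho^2}q1_{\mathcal R_2}-\Gamma1_{\mathcal R_3}\Big)\vartheta(\bar T)\Big],
\end{equation}
where $\vartheta(t)=\int_0^1\Pb(\bar T(Z^s)>0\mid\bar T=t)\,ds$ is increasing with values in $(0,1)$.

For $q>1/2$ we need one more estimate. With $\mathcal R_*=\mathcal R_2\cap\{S'<0\}$,
\begin{equation}\label{tent}
\Pb(\mathcal R_*)-(q-p)\Pb(\mathcal R_3)\le k\,\E F_2 .
\end{equation}
To prove it, condition on $X_2=-u<0$. Then
\[
\mathcal R_3=\{-u<\eta<pu/q\},\qquad \mathcal R_*=\{pu/q<\eta<u\},\qquad F_2=\min(\eta+u,u/q)_+ .
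\]
The function $g(\eta)=\min((q-p)(\eta+u),u-\eta)_+$ has slope $q-p$ on $\mathcal R_3$ and slope $-1$ on $\mathcal R_*$. It satisfies $g\le F_2$, and $g(t)\ge g(-t)$ for $t>0$. As $\eta$ is Gaussian with mean $k\ge0$, we have $\E[\eta g]\ge0$. Thus $-\E g'=\E[(k-\eta)g]\le k\E F_2$, which is (\ref{tent}).

\subsection*{Proof of (i)}

If $q\le1/2$, then $m_2>m_1$, and (\ref{sum}) gives $m_2>0$.

Let $q>1/2$, and split $\mathcal R_2$ in (\ref{cov1}) according to the sign of $S'$. Since $\Cov(S',\bar T)<0$ and $\bar T\le T$,
\[
\E[1_{S'>0}\,\vartheta(\bar T)]\le\Pb(S'>0)\Pb(\bar T>0)\le P,\qquad P:=\Pb(S>0)\Pb(T>0).
\]
On $\mathcal R_*$ we have $\vartheta(\bar T)\le\vartheta(0)$, and on $\mathcal R_3$ the reverse inequality holds. Also $p<q$ and $\Gamma\ge(q-p)\rho^2$. By (\ref{tent}), these two regions together contribute at most $k\E F_2$. Therefore
\[
a\,\E[\bar S_-\bar T_+]\le\nu\,\E T_++a\rho^2(p/q)P+k\nu .
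\]
By (\ref{cases}), (\ref{cov0}) and $\Gamma\ge qa$,
\[
2\rho^2\,\E[S_+T_+]\ge\nu\,\E T_++2qa\rho^2P .
\]
Since $2q>1>p/q$, (\ref{mm}) gives $m_2>0$.

\subsection*{Proof of (ii)}

If $\Gamma\le0$, then $q<1/2$ and $\Cov(S_+,T_+)\le0\le\Cov(\bar S_-,\bar T_+)$. Using $\bar S_-\ge F_2$ and (\ref{cases}), we get $\Xi\le\nu\E T_+-\nu\E\bar T_+\le0$. Hence $m_1\ge0$.

From now on $\Gamma>0$, and we show that $m_3>0$. Put $\tau=\E T_+$ and $\Lambda=\E[S_+T_+]-\Gamma\,\Pb(S>0,T>0)$. By (\ref{cov1}), $\E[\bar S_-\bar T_+]+\Gamma\,\Pb(\mathcal R_3)>\E F_2\,\E\bar T_+$. So (\ref{mm}) yields
\begin{equation}\label{m3}
\lambda_1m_3>ak\,\E F_1+\nu\,\E\bar T_+-2\rho^2\Lambda .
\end{equation}

\emph{Case 1: $q\le1/2$.} By (\ref{cov0}) and (\ref{cases}), $2\rho^2\Lambda\le2\rho^2\tau\E S_+\le\nu\E\bar T_+$. Hence $m_3>0$.

\emph{Case 2: $q>1/2$ and $d\le0$.} Adding $(q+p\rho^2)\Gamma\pi_1$ to (\ref{star}) gives
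\begin{equation}\label{case2}
(q+p\rho^2)\lambda_1m_3\ge qk\nu+(1+\rho^2)(q^2-p^2\rho^2)\pi_1-\rho^2\pi_0 .
\end{equation}
Let $z=d/\rho\le0$ and $\omega=\Phi(z)\le1/2$. We claim that
\[
\pi_0\le a\omega/2,\qquad \Pb(|Z_1|>|Y|)\ge\omega,\qquad \Pb(Y<-|Z_1|)\ge\rho/4 .
\]
For the first bound, $\Phi(k)\Phi(z-k/\rho)$ decreases in $k\ge0$ at fixed $z$, because $\phi/\Phi$ is decreasing. The probability in the second is at least $\Pb(|Z_1|>|Z_2+z|)=2\Phi(z/\sqrt2)\Phi(-z/\sqrt2)\ge\Phi(z)$. The probability in the third is at least its value at $d=0$, namely $\pi^{-1}\arctan\rho\ge\rho/4$.

Now $\{Z_1>|Y|\}\subset\{S>0,T>0\}$, and $\{Y<-|Z_1|\}\subset\mathcal R_3\cup\mathcal R_*$ up to a null set. By (\ref{tent}), $2q\Pb(\mathcal R_3)\ge\Pb(\mathcal R_3\cup\mathcal R_*)-k\E F_2$. Thus $2q\pi_1\ge\rho^2\omega+a\rho/4-k\nu$. Since $(1+\rho^2)\rho/4\ge\rho^2\omega$ and $1+\rho^2+a=2$,
\[
(1+\rho^2)\,q\pi_1\ge\rho^2\omega-k\nu .
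\]
Finally $q^2-p^2\rho^2>q^2a>qa/2$. The right side of (\ref{case2}) therefore exceeds
$qk\nu+\frac a2(\rho^2\omega-k\nu)-\frac a2\rho^2\omega\ge0$.

\emph{Case 3: $q>1/2$ and $d>0$.} Let $c_0=\sqrt{2/\pi}$, and let $\sigma\in[1/2,1]$ and $\sigma_S$ be the standard deviations of $T$ and $S$. Since $\E T=-pd<0$, we have $\tau\le c_0\sigma/2$. Integration by parts gives
\[
\Lambda=d\,\E[T_+1_{S>0}]+\sigma_S\,\phi(d/\sigma_S)\,\E[T_+\mid S=0].
\]
Given $S=0$, the variable $T$ has mean at most $-pd$ and standard deviation $\rho/\sigma_S\le\sigma$. This conditional law is stochastically dominated by the law of $\rho T/(\sigma_S\sigma)$. Hence $2\Lambda\le\tau(2d+c_0\rho/\sigma)$.

Because $d>0$ and $\rho<1$, we have $q\E F_2\le\E(X_2)_-\le\E\eta_+\le p\E F_1$. Moreover $\E\bar T_+\ge\tau-(q-p)k$ and $q/p-(q-p)\ge1$. The first two terms on the right of (\ref{m3}) thus sum to at least $\nu(\tau+k)$. From $F_0\ge|Z_1|+Y$ we get $\nu\ge\rho^2(c_0+d)$. Altogether,
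\[
\lambda_1m_3>\frac{\rho^2\tau}{\sigma}\big[\sigma(c_0-d)+2k-c_0\rho\big].
\]
The bracket is affine in $\sigma$, so it suffices to check $\sigma=1/2$ and $\sigma=1$. These require
\begin{equation}\label{ends}
b+2c_0\rho\le c_0+3k,\qquad b+c_0\rho\le c_0+k .
\end{equation}
Given $X_2=-u<0$, the mean of $F_2$ is at most $\int_{-u}^u\Phi(k-t)\,dt$. This integral equals $u$ at $k=0$, and its $k$-derivative is at most $\min(1,c_0u)$. With $\bar u=\E(X_2)_-$, (\ref{nu}) therefore gives
\begin{equation}\label{bal}
\rho^2(c_0+d)\le a\,[\bar u+k\min(1,c_0\bar u)].
\end{equation}

Suppose $b>0$. Then $c_0+d\ge c_0(1+c_0k)$, so (\ref{bal}) implies $c_0\rho^2\le\bar u$. Log-concavity of $t\mapsto\E(Z_2+t)_+$ gives $\bar u\le\frac12c_0\rho\,e^{-v}$, where $v=b/(c_0\rho)$. Hence
\begin{equation}\label{small}
2\rho\le e^{-v}<1\qquad(q>1/2,\ b>0).
\end{equation}
It follows that $b+2c_0\rho=2c_0\rho(1+v/2)\le c_0$, which proves (\ref{ends}).

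Suppose $-k<b\le0$. The second inequality of (\ref{ends}) is clear. If the first fails, then $\rho>1/2$, $a<3/4$, and $k+|b|\le(3k+|b|)/2<c_0(\rho-1/2)$. As $\bar u\le|b|+c_0\rho/2$, (\ref{bal}) gives $\rho^2\le\frac38(3\rho-1)$. This is impossible, since $8\rho^2-9\rho+3$ has negative discriminant.

\subsection*{Proof of (iii)}

Suppose $\delta=-\lambda_1m_1>0$. By (ii) and (\ref{star}),
\begin{equation}\label{delta}
\delta<\Gamma\pi_1,\qquad \delta\le\frac{\rho^2[\pi_0+(p-q)\pi_1]}{q+p\rho^2}.
\end{equation}

Let $q\le1/2$. The first bound gives $\delta\le\Gamma\le a/2$. We also have $\pi_0+(p-q)\pi_1\le1-2q\pi_1$. Since $\Gamma+p\rho^2=q$, we have $\Gamma\rho^2\le2\Gamma p\rho^2\le q^2/2$. Multiplying the two bounds in (\ref{delta}) gives $\delta^2\le\frac12q\pi_1(1-2q\pi_1)\le1/16$. So $\delta\le1/4\le(1-a/2)/2$.

Let $q>1/2$. The second bound gives $\delta\le2\rho^2\pi_0/(1+\rho^2)$. Using $\pi_0\le1-\rho^2$ and $8\rho^2(1-\rho^2)\le(1+\rho^2)^2$, we get $\delta\le(1+\rho^2)/4=(1-a/2)/2$. If $b\le0$, then $\delta\le\pi_0\le a/2$. If $b>0$, then $\rho<1/2$ by (\ref{small}), and $\delta\le2a/5$. \qed

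\section{Comparison with Gaussian patterns}\label{appC}

In the remaining appendices, $c$ and $C$ are positive constants independent of $N$. We use three standard results.

(a) Let $D$ be an $M\times n$ matrix, $n\le N$, with independent, centred, uniformly sub-Gaussian entries of unit variance. Then $\Pb(\|D\|>C\sqrt N+u)\le2e^{-cu^2}$. If $n\ge N/3$, there is $\delta>0$ such that, with probability tending to one, $|D^{\top}v|\ge\frac12\sqrt n\,|v|$ for all $v$ with at most $\delta N$ nonzero entries \cite{Ve}.

(b) Suppose a function of $M$ independent variables changes by at most $2/M$ when one variable is changed. Then it falls at least $u$ below its mean with probability at most $e^{-Mu^2/2}$ \cite{McD}.

(c) Let $(\mathcal X_{iu})$ and $(\mathcal Y_{iu})$ be finite centred Gaussian arrays with $\E\mathcal X_{iu}\mathcal X_{jv}\ge\E\mathcal Y_{iu}\mathcal Y_{jv}$, with equality when $i=j$. Then for any constants $c_{iu}$, $\min_i\max_u(\mathcal X_{iu}-c_{iu})$ stochastically dominates $\min_i\max_u(\mathcal Y_{iu}-c_{iu})$ \cite{Go}.

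We need the following consequence of (c). Let $G\in\R^{M\times n}$ with $1\le n\le N$, $g\in\R^M$ and $h\in\R^N$ be independent and standard Gaussian. For a closed set $\mathcal W\subset\R^M$ and $s\ge0$,
\begin{equation}\label{gordon}
\Pb(\exists x:\ |x|=s,\ Gx\in\mathcal W)\le2\,\Pb(\exists v:\ |v|\le s|h|,\ sg+v\in\mathcal W).
\end{equation}
To see this, scale to $s=1$. Take $i=(x,w)$ with $w\in\mathcal W$, unit vectors $u$, and $c_{iu}=u\cdot w$. Compare $u\cdot Gx+z$, where $z$ is an independent standard Gaussian, with $u\cdot g+\sum_{j\le n}h_jx_j$. The covariances differ by $(1-u\cdot u')(1-x\cdot x')\ge0$. Pass from finite sets to compact sets and then to closed $\mathcal W$. Restricting to $z\le0$ gives the factor $2$.

For $r=2,4$ let $\chi_r(t)=t_+^4/(1+t^r)$, and define
\begin{equation}
H_{r,k}(x,y,b)=\frac1M\sum_{\mu=1}^M\sum_{i=1}^2\chi_r\big(k-n_{\xi_0^\mu,i}\cdot w^\mu(x,y,b)\big).
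\end{equation}
Here $b$ is a free variable.

\begin{lemma}\label{lind}
Fix $b_0$. Let $I\subset\{1,\dots,N\}$, and let $\Sigma$ be a nonempty deterministic set of triples $(x,y,b)$ with $|x|,|y|\le2$, $|b|\le b_0$, and $|x_j|,|y_j|\le N^{-2/5}$ for $j\notin I$. Replace the entries of $A$ and $B$ in the columns outside $I$ by independent standard Gaussians. Then $\E\inf_\Sigma H_{r,k}$ changes by $o(1)$, uniformly in $I$ and $\Sigma$.
\end{lemma}

\begin{proof}
On bounded sets, $H=H_{r,k}$ has Lipschitz constant at most $C(1+\|A\|^2/N+\|B\|^2/N)$. By (a) this has bounded mean in both models. Replacing $\Sigma$ by an $\eps$-net with at most $e^{C_\eps N}$ points thus costs $C\eps$. Replacing the minimum over the net by the free energy $-(\beta'M)^{-1}\ln\sum e^{-\beta'MH}$ costs $C_\eps/\beta'$.

Exchange the pairs $(A_{\mu j},B_{\mu j})$, $j\notin I$, one at a time. Let $\ell$ be the contribution of pattern $\mu$ to $MH$. As a function of $w^\mu$ it satisfies $|\nabla\ell|\le C(1+\ell)^{1/2}$ and has bounded second and third derivatives. Set the pair equal to $t\zeta$, with $0\le t\le1$ and $\zeta$ either the ternary or the Gaussian pair. The third $t$-derivative of the free energy is bounded by
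\[
C_{\beta'}M^{-1}N^{-6/5}|\zeta|^3\big\langle(1+\ell)^{3/2}\big\rangle,
\]
where the brackets denote the Gibbs average.

Since $(1+\ell)^{3/2}$ increases with $\ell$ and $e^{-\beta'\ell}$ decreases, removing pattern $\mu$ from the Gibbs weight can only increase this average. The resulting weight is independent of pattern $\mu$. So the expectation of the average, given $\zeta$, is at most $C(1+|\zeta|^3)$. The two choices of $\zeta$ have equal first and second moments. Taylor's formula at $t=0$, summed over at most $MN$ pairs, bounds the total change by $C_{\beta'}N^{-1/5}$. Let $N\to\infty$, then $\beta'\to\infty$, then $\eps\to0$.
\end{proof}

\section{Loads above $\alpha_{RS}$}\label{appD}

Fix a solution of (\ref{saddle}) and $\alpha>1/\beta$. In the next lemma, $L$ represents the fields produced by the large couplings.

\begin{lemma}\label{loc}
There are $t_0\in(0,1)$ and $c_1>0$ with the following property. Let $s_1,s_2\in[0,1]$ and $b'\in\R$. Let $L=(L_1,L_2)$ be square integrable and independent of $(\xi,Z)$, with $\E L_2=0$, $\E[L_1\mid L_2]=0$ and $\E L_1^2=1-s_1^2$. Put $\tilde X=(s_1Z_1,\rho s_2Z_2+b')$ and $t_i=\max(s_i,t_0)$. Let $D_\xi$ be the squared distance to $\Omega_\xi$ in the norm $\|v\|_t^2=v_1^2/(pt_1)+v_2^2/(qt_2)$. Then
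\[
\E D_\xi(\tilde X+L)\ge\mathcal B+c_1,\qquad \mathcal B=(\lambda_1s_1+\lambda_2s_2)/\alpha .
\]
\end{lemma}

\begin{proof}
Each $D_\xi$ is convex, continuously differentiable and piecewise quadratic. Outside $\Omega_\xi$, $\frac12\partial_1^2D_\xi$ equals $1/(pt_1)$ or $1/(pt_1+qt_2)$ almost everywhere, so it is at least one. The three wedges have disjoint interiors. Almost every point thus lies outside $\Omega_\xi$ with probability at least $\epsilon_a$. Hence $\E_\xi D_\xi(w)-\epsilon_aw_1^2$ is convex in $w_1$. Jensen's inequality, first for $L_1$ given $L_2$ and then for $L_2$, yields
\[
\E D_\xi(\tilde X+L)\ge\E D_\xi(\tilde X)+\epsilon_a(1-s_1^2).
\]
Since $W$ is a projection, $f\cdot(w-W)\ge0$ for all $w\in\Omega_\xi$. Completing the square gives
\[
D_\xi(\tilde X)\ge2f\cdot(W-\tilde X)-pt_1f_1^2-qt_2f_2^2 .
\]
By (\ref{ibp}) and $\E f_2=0$, the right side has mean $\sum_i\lambda_i[\beta(2s_i-t_i)+2m_i(1-s_i)]$. Lemma \ref{key}(iii) gives $2\lambda_1m_1(1-s_1)+\epsilon_a(1-s_1^2)\ge0$. Therefore
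\[
\E D_\xi(\tilde X+L)-\mathcal B\ge\lambda_2\min(\beta-1/\alpha,\,2m_2)-\beta(\lambda_1+\lambda_2)t_0 .
\]
By Lemma \ref{key}(i) this is positive for small $t_0$.
\end{proof}

We now prove the second assertion of Theorem \ref{thm1}. Except with exponentially small probability, $\|A\|,\|B\|\le C\sqrt N$ and each output value occurs at least $cN$ times. For any $x,y$ on the spheres, there is then a pattern of each output with $|(Ax)_\mu|+|(By)_\mu|\le C$. Storing these patterns forces $|b|\le b_0$, for a constant $b_0$. We keep this bound and drop (\ref{bias}).

To a triple with $|x|=1$, $|y|=\rho$ and $|b|\le b_0$, associate
\[
I=\{j:\max(|x_j|,|y_j|)>N^{-2/5}\},\qquad s_1=|x_{I^c}|,\qquad s_2=|y_{I^c}|/\rho .
\]
Put two triples in the same cell if they have the same $I$ and the same integer parts of $Nb$, $Ns_1$, $Ns_2$ and of $Nx_j,Ny_j$ for $j\in I$. Since $|I|\le2N^{4/5}$, there are $\exp O(N^{4/5}\ln N)$ cells.

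Fix a cell $\Sigma$ and a reference triple in it. Make the columns outside $I$ Gaussian. Every point of $\Sigma$ is within $O(N^{-3/5})$ of the set $\Sigma'$ of triples whose $x_I$, $y_I$, $b$, $|x_{I^c}|$ and $|y_{I^c}|$ equal the reference values. For these values let
\[
L^\mu=\Big(\sum_{j\in I}A_{\mu j}x_j,\ \sum_{j\in I}B_{\mu j}y_j\Big).
\]
These vectors are independent and identically distributed, with uniformly bounded fourth moments. They satisfy the hypotheses of Lemma \ref{loc}, because reversing the signs of all inputs reverses $L_1^\mu$ and preserves $L_2^\mu$.

Condition on the outputs and on the $L^\mu$, and apply (\ref{gordon}) to the two Gaussian matrices in turn. This bounds $\Pb(\min_{\Sigma'}H_{4,k}\le\eps)$ by four times the probability of the following event: there are fields $w^\mu=\tilde X^\mu+L^\mu+v^\mu$ for which the sum defining $H_{4,k}$ is at most $\eps$, with
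\[
\sum_\mu(v_1^\mu)^2\le s_1^2|h_1|^2,\qquad \sum_\mu(v_2^\mu)^2\le\rho^2s_2^2|h_2|^2 .
\]
Here the $\tilde X^\mu$ are independent copies of $\tilde X$, with $b'$ the reference bias, and $h_1,h_2$ are standard Gaussian in $\R^N$.

By Lemma \ref{loc} and the fourth moment bound, there is a constant $R$, the same for all cells, such that $D^R_\xi=\min(D_\xi,R)$ satisfies $\E D^R_\xi(\tilde X+L)\ge\mathcal B+c_1/2$. The triangle inequality gives
\[
\Big(\frac1M\sum_\mu D^R_{\xi_0^\mu}(\tilde X^\mu+L^\mu)\Big)^{1/2}\le
\Big(\frac1M\sum_\mu\|v^\mu\|_t^2\Big)^{1/2}+\Big(\frac1M\sum_\mu D^R_{\xi_0^\mu}(w^\mu)\Big)^{1/2}.
\]
With probability tending to one, uniformly over cells, the left side is at least $(\mathcal B+c_1/3)^{1/2}$, and the bounds on $v$ make the first term on the right at most $(\mathcal B+c_1/4)^{1/2}$. The last term tends to zero uniformly as $\eps\to0$, since $D_\xi(w)\le C\sum_i(k-n_{\xi,i}\cdot w)_+^2$. For a small fixed $\eps$, the event therefore has probability $o(1)$.

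It follows that $\E\inf_\Sigma H_{4,k}\ge\eps-o(1)$ in the partly Gaussian model, uniformly over cells. By Lemma \ref{lind} the same holds for the ternary patterns. By (b), a given cell contains a solution with probability at most $e^{-M\eps^2/8}$ for large $N$. A union bound over the cells completes the proof. \qed

\section{Loads below $\alpha_{RS}$}\label{appE}

Let $\alpha<1/\beta(k)$. By (\ref{cont}) we can choose $k<k''<k'$ with $\alpha<1/\beta(k')$. Adding patterns makes storage harder, so we may assume $\alpha=1/\beta(k')$. In this appendix $b$, $U$, $W$ and $\Q$ refer to a solution of (\ref{saddle}) at $k'$. In particular $\alpha\E U_i^2=1$.

\subsection*{Approximate solutions for Gaussian patterns}

Replace $A,B$ by independent standard Gaussian matrices $G_1,G_2$. For $i=1,2$, start from an independent standard Gaussian vector $z_i^0=g_{i,0}\in\R^M$. We apply $U_i$ row by row, with output $\xi_0^\mu$ in row $\mu$.

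At step $t\ge1$, choose a unit vector $u_{i,t}$ orthogonal to $u_{i,1},\dots,u_{i,t-1}$ such that
\[
U_i(z^{t-1})/\sqrt N=\sum_{l=1}^tc^t_{i,l}u_{i,l}
\]
for some coefficients $c^t_{i,l}$. Let $e_{i,t}$ be the normalized component of $G_i^{\top}u_{i,t}$ orthogonal to $e_{i,1},\dots,e_{i,t-1}$. Reveal $G_i^\top u_{i,t}$ and then $G_ie_{i,t}$.

Each vector queried depends only on what is already known. The unrevealed blocks of $G_1,G_2$ therefore remain independent and standard Gaussian. The component of $G_ie_{i,t}$ along $u_{i,l}$ vanishes for $l<t$, because $G_i^\top u_{i,l}$ lies in the span of $e_{i,1},\dots,e_{i,l}$. Its component along $u_{i,t}$ is the length of a standard Gaussian vector in dimension $N-t+1$. Its remaining part is standard Gaussian on the orthogonal complement of $u_{i,1},\dots,u_{i,t}$. Complete that part by independent Gaussians in these $t$ directions, and call the result $g_{i,t}$. The $g_{i,l}$ are then independent standard Gaussian vectors, independent of the outputs, and
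\[
G_ie_{i,t}=\sqrt N\,u_{i,t}+g_{i,t}+O_\Pb(1)
\]
in Euclidean norm. Define $x_i^t=\sum_lc^t_{i,l}e_{i,l}$ and $z_i^t=\sum_lc^t_{i,l}g_{i,l}$. Let $c_i^0$ be the unit vector at index $0$.

For a fixed number of steps, the law of large numbers for the rows of the $g_{i,l}$ holds uniformly over bounded coefficients. Induction then gives $|c_i^t|\to1$ and $c_i^t\cdot c_i^{t-1}\to r_i^t$ in probability, where $r_i^1=0$ and
\[
r_i^{t+1}=\alpha\,\E[U_i(\xi,Z)U_i(\xi,Z')].
\]
Here $(Z_j,Z_j')$, $j=1,2$, are independent standard Gaussian pairs with correlations $r_j^t$. Expanding $U_i$ in Hermite polynomials shows that $0\le r_i^t\le1$. With $1-r_1^mr_2^n\le m(1-r_1)+n(1-r_2)$, it also gives
\[
1-r_i^{t+1}\le\alpha\sum_j\Q_{ij}(1-r_j^t).
\]
By Theorem \ref{thm2}, $r_i^t\to1$ as $t\to\infty$.

By construction, $|x_i^t|\to1$ and $|z_i^t-z_i^{t-1}|^2/M\to2(1-r_i^t)$ in probability, and
\[
G_ix_i^t=z_i^t+U_i(z^{t-1})+O_\Pb(1).
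\]
Take $x=x_1^t/|x_1^t|$ and $y=\rho x_2^t/|x_2^t|$. For large $t$ and then large $N$, the fields $w^\mu(x,y,b)$ are as close as we wish, in mean square over $\mu$, to the points $W(\xi_0^\mu,z^{t-1}_\mu)$. These points satisfy the constraints at $k'$, and their empirical moments converge to those of $W$.

Multiplying $W_1$ by $1\pm\eps$ violates a constraint at $k''$ by at most $(\eps|W_1|-k'+k'')_+$, whose square is at most $C\eps^8W_1^8$. So for each small $\eps>0$ we may choose $t$ such that, with probability tending to one,
\begin{equation}\label{approx}
H_{2,k''}((1\pm\eps)x,y,b)\le C\eps^8 .
\end{equation}
Here and below, constants do not depend on $\eps$.

\subsection*{Return to ternary patterns}

Let $\Sigma_\pm$ consist of the triples with the above value of $b$ and
\[
|x|=1\pm\eps,\qquad |y|=\rho,\qquad \max_j\max(|x_j|,|y_j|)\le N^{-2/5},\qquad \Big|\sum_jy_j\Big|\le N^{1/4}.
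\]
Multiply $G_1,G_2$ on the right by independent Haar orthogonal matrices. This preserves their law and makes the vectors in (\ref{approx}) uniform on their spheres. They then lie in $\Sigma_\pm$ with probability tending to one. By (a), $\sup_{\Sigma_\pm}H_{2,k''}$ is bounded in $L^2$. Hence $\limsup_N\E\inf_{\Sigma_\pm}H_{2,k''}\le C\eps^8$.

By Lemma \ref{lind} the same bound holds for the ternary patterns. With probability at least $1-C\eps^2-o(1)$, both infima are therefore smaller than $\eps^6$. Take a triple in each of $\Sigma_\pm$ satisfying this bound. Add to its $y$ a constant vector of norm $O(N^{-1/4})$ so that (\ref{bias}) holds. Since $t_+^2\le\eps^3+(1+\eps^{-3})\chi_2(t)$, both triples satisfy
\begin{equation}\label{viol}
|(k''-\mathbf s)_+|\le C\eps^{3/2}\sqrt N,\qquad \mathbf s=(n_{\xi_0^\mu,i}\cdot w^\mu)_{\mu,i}\in\R^{2M}.
\end{equation}

\subsection*{Exact solutions}

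We allow corrections $e=(\delta x,\delta y)$ with $\delta y_{2j}=-\delta y_{2j-1}$, and with $\delta y_N=0$ if $N$ is odd. They preserve (\ref{bias}). Let $\mathcal Le$ be the resulting change of $\mathbf s$. We claim that, with probability tending to one,
\begin{equation}\label{rip}
\sqrt N\,|\psi|\le C\big(|\mathcal L^\top\psi|+|\psi|_1\big)\qquad\text{for all }\psi\in\R^{2M}.
\end{equation}
Indeed, let $D$ be either $A$ or the matrix with entries $(B_{\mu,2j-1}-B_{\mu,2j})/\sqrt2$. Split $v\in\R^M$ into its $\lfloor\delta N\rfloor$ entries of largest modulus and a remainder. The remainder has norm at most $|v|_1/\sqrt{\delta N}$. So (a) gives $\sqrt N|v|\le C(|D^\top v|+|v|_1)$. Apply this to the two components of $(\sum_i\psi_{\mu i}n_{\xi_0^\mu,i})_\mu$. Since the two normals of each wedge are linearly independent, (\ref{rip}) follows.

By (\ref{viol}) and (\ref{rip}), there is $\eps_1=O(\eps^{3/2})$ such that every $\psi\ge0$ satisfies
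\[
\psi\cdot(k''-\eps_1-\mathbf s)\le\eps_1|\mathcal L^\top\psi|=\max_{|e|\le\eps_1}\psi\cdot\mathcal Le .
\]
The minimax theorem, with $\psi$ in the simplex, gives a correction $|e|\le\eps_1$ for which all entries of $\mathbf s+\mathcal Le$ are at least $k''-\eps_1$.

We thus obtain two pairs $(x^\pm,y^\pm)$ that satisfy all constraints at $k''-\eps_1>0$, with $b$ given by (\ref{bias}). Their norms are $|x^\pm|=1\pm\eps+O(\eps^{3/2})$ and $|y^\pm|=\rho+O(\eps^{3/2})$. For small $\eps$, the quantity $\rho|x|-|y|$ has opposite signs at the two pairs, so it vanishes somewhere on the segment joining them.

The constraints are linear in $(x,y)$, so that point also satisfies them at $k''-\eps_1$. In particular it is nonzero, and it has $|x|\le1+2\eps$. Dividing by $|x|$ gives couplings on the two prescribed spheres that satisfy all constraints at $(k''-\eps_1)/(1+2\eps)$, which exceeds $k$ for small $\eps$. This happens with probability at least $1-C\eps^2-o(1)$, and $\eps$ can be arbitrarily small. The first assertion of Theorem \ref{thm1} follows. \qed

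\end{document}
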